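# CONVERGENCE AND FAILURE OF OPTIMALLY CONDITIONED SYMMETRIC RANK-ONE UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolkowicz used volumes of ellipsoids to derive two optimally conditioned, sized, symmetric rank-one (SR1) updates. He also showed that the unsized SR1 update complements an optimally conditioned rank-two update; together these two form Davidon's hybrid update. We determine whether the resulting methods converge with Wolfe line searches. Each sized update, used at every iteration, can fail on a strictly convex quadratic. This happens for every positive relative tolerance $\eta<1$ on the stepsizes, in dimension $O(\log(2/\eta))$. The hybrid is the unique least change update for the two-sided volume measure $\nu(A)=\sum_i|\log\lambda_i(A)|$. In this measure it moves closer, by an explicit amount, to every positive definite solution of the secant equation. We deduce that the hybrid method converges from every starting point and positive definite starting matrix on uniformly convex $C^2$ functions. If unit steps are tried first, the rate is R-superlinear, and it is Q-superlinear when the Hessian is also Hölder continuous at the minimizer. For self-concordant functions that are bounded below, we obtain a polynomial iteration bound with no condition number in it.

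**Keywords:** Quasi-Newton Methods, Symmetric Rank-one Update, Optimal Conditioning, Sizing, Volume of Ellipsoid, Global Convergence, Self-concordance.

**Short Title:** Convergence of Optimally Conditioned Updates.

## 1 Introduction

This paper studies the convergence of three positive definite substitutes for the SR1 update, each of which is optimal for a volume measure.

To minimize a smooth function $f$ of $n\ge2$ variables, a quasi-Newton method sets

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k .$$

Here $g_k$ is the gradient, and $B_k=H_k^{-1}$ is symmetric positive definite (s.p.d.). We assume that $g_k\neq0$ for all $k$. The stepsize $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\eta_1g_k^Ts_k,\qquad r_k:=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}\le\eta_2, \tag{1.1}$$

where $0<\eta_1<\frac12$ and $\eta_1<\eta_2<1$. We say that *unit steps are tried first* if $\alpha_k=1$ whenever this value satisfies (1.1).

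For a single iteration we write $B_c,B_+,s$ and $y=g_+-g_c$. The update satisfies the secant equation $B_+s=y$. We put

$$a=y^TH_cy,\quad b=y^Ts>0,\quad c=s^TB_cs,\quad \tau=\Big(1-\frac{b^2}{ac}\Big)^{1/2},\quad \lambda_\pm=\frac ab(1\pm\tau).$$

The Euclidean norm is $|\cdot|$, and $\preceq$ is the Loewner order.

Wolkowicz [1] asked which update retains the most information from $B_c$, and compared the ellipsoids of $B_c$ and $B_+$ by volume. This led him to the measure $\sigma(A)=\lambda_{\max}(A)/\det(A)^{1/n}$. Minimizing it for $A=H_cB_+$, and for the inverse, gives the two sized SR1 updates of [2, 3],

$$B_+=\lambda B_c+\frac{vv^T}{v^Ts},\qquad v=y-\lambda B_cs,\qquad \lambda=\lambda_+\ \text{ or }\ \lambda=\lambda_- . \tag{1.2}$$

(The rank-one term is dropped if $\tau=0$.) For both, the eigenvalues of $H_cB_+$ are $\lambda_-$ and $\lambda_+$, and both minimize the condition number $\kappa(H_cB_+)$.

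He also showed that the Broyden class

$$B_+=B_c-\frac{B_css^TB_c}{c}+\frac{yy^T}{b}+\phi\,c\Big(\frac yb-\frac{B_cs}c\Big)\Big(\frac yb-\frac{B_cs}c\Big)^T \tag{1.3}$$

contains a $\kappa$-optimal update exactly when $(a+c)b\le2ac$, and that the SR1 update is s.p.d. otherwise. The resulting *hybrid update* is

$$\phi=\frac{b(a-b)}{ac-b^2}\ \text{ if }(a+c)b\le2ac,\qquad \phi=\frac b{b-c}\ \text{ (SR1) otherwise}. \tag{1.4}$$

If $ac=b^2$, the value of $\phi$ has no effect. Formula (1.4) is Davidon's optimally conditioned update [4]. We use it without the projections that are part of his full algorithm.

The standard convergence theory does not cover (1.2) or (1.4). Powell [5] treated BFGS ($\phi=0$), and Byrd, Nocedal and Yuan [6] treated $0\le\phi\le\bar\phi<1$. Some negative values are allowed in [7]. The hybrid parameter is unbounded, and it exceeds 1 when $c<b$. Already at $\phi=1$ (DFP), the method can fail on uniformly convex $C^2$ functions [8]. Schnabel [9] proposed restricting optimal conditioning to $0\le\phi\le1$. There one has Fletcher's theorem [10] that, on quadratics, the eigenvalues of $B_k$ relative to the Hessian move monotonically towards 1.

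Our main results separate the three updates.

1. The hybrid method needs no safeguard. It converges globally on uniformly convex $C^2$ functions, and superlinearly if unit steps are tried first (Theorem 5.2).
2. Let $f$ be self-concordant and bounded below, with $\Delta=f(x_0)-\min f$. If unit steps are tried first, the hybrid method satisfies
$$f(x_k)-\min f\le(CN/k)^k\Delta,\qquad N=1+\nu(H_0\nabla^2f(x_0))+n^2\Delta,$$
where $C$ depends only on $\eta_1,\eta_2$ (Theorem 5.3).
3. In sufficiently high dimension, each update (1.2) has Wolfe runs on a strictly convex quadratic that stay away from the minimizer (Theorem 6.1).

For comparison with the second result, the global bounds for BFGS in [11, 12] require a bounded condition number or a strengthened form of self-concordance. They depend on $B_0$ through the trace and determinant measure of Byrd and Nocedal [13], which can be exponentially large in $\nu$.

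The measure $\nu$ defines a known Finsler metric [14]. Kumada, Marumo and Takeda [15] use it to analyze a BFGS method whose secant pairs come from eigenvectors. Dunagan and Harvey [16] and Vladu [17] designed rank-one methods in which each iteration reduces either the preconditioned gradient or a determinant potential. We borrow that pattern of argument. The new ingredient for the positive results is Theorem 4.1, which shows that $\nu$ is such a potential for (1.4), including its SR1 steps.

Section 2 relates $\nu$ to volume. Section 3 identifies the $\nu$-optimal update, and Section 4 proves the decrease of the measure. Section 5 contains the convergence theorems. Section 6 constructs the failures of the $\sigma$-optimal updates.

## 2 A Two-Sided Volume Measure

For s.p.d. matrices $A,A'$, let

$$d(A,A')=\nu(A^{-1}A'),\qquad d_+(A,A')=\sum_i\log\max\{1,\lambda_i(A^{-1}A')\}.$$

Then

$$d(A,A')=d_+(A,A')+d_+(A',A)=2d_+(A,A')-\log\det(A^{-1}A'). \tag{2.1}$$

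The function $d$ is unchanged by a common congruence and by inversion of both arguments.

**Proposition 2.1**

1. *$d_+(A,A')=\max_Z\log[\det(Z^TA'Z)/\det(Z^TAZ)]$, where $Z$ has full column rank. The empty matrix is allowed and gives the value 0.*
2. *$d$ is a metric.*
3. *$d(A,A')$ is the minimum of $\log(\det U/\det L)$ over s.p.d. $L,U$ with $L\preceq A\preceq U$ and $L\preceq A'\preceq U$.*

**Proof.** We may take $A=I$ and $A'$ diagonal. Part 1 follows from eigenvalue interlacing. It gives the triangle inequality for $d_+$, and hence part 2. Part 1 also gives

$$d_+(A,A')\le d_+(A,U)=\log\frac{\det U}{\det A},\qquad d_+(A',A)\le d_+(L,A)=\log\frac{\det A}{\det L}.$$

Equality holds when $U$ and $L$ are the entrywise maximum and minimum of $A$ and $A'$. □

Associate with $B$ the ellipsoid $\{x:x^TBx\le1\}$. In part 3, the symmetric difference of the ellipsoids of $A$ and $A'$ lies in the shell between those of $U$ and $L$. Thus $e^{d/2}$ is the least ratio of outer to inner volume for such a shell. The measures in [1] use containment in one direction at a time, while $\nu$ uses both.

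## 3 The ν-Optimal Update

For the updates (1.3),

$$\rho:=\frac{\det B_+}{\det B_c}=\frac bc+\phi\,\frac{ac-b^2}{bc},$$

and $B_+$ is s.p.d. if and only if $\rho>0$. The two cases of (1.4) are

$$\text{(I)}\ \ (a+c)b\le2ac,\ \ \rho=\frac ac;\qquad\qquad\text{(II)}\ \ (a+c)b>2ac,\ \ \rho=\frac{a-b}{b-c}.$$

In case (II), $b$ lies strictly between $a$ and $c$, because $b^2\le ac$. Hence the hybrid update is always s.p.d.

**Theorem 3.1** *The hybrid update is the unique minimizer of $\nu(H_cB)$ over all s.p.d. $B$ with $Bs=y$.*

**Proof.** Take $B_c=I$. We may assume $y\ne s$, since otherwise the update is $I$. For feasible $B$, let $u=\max\{1,\lambda_{\max}(B)\}$ and $l=\min\{1,\lambda_{\min}(B)\}$. Then $\nu(B)\ge\log(u/l)$. Equality holds exactly when $B$ has at most one eigenvalue on each side of 1. Moreover,

$$(u+l)b-a-ulc=s^T(uI-B)(B-lI)s\ge0. \tag{3.1}$$

Let $\pi(t)=t^2-2(a/b)t+a/c$. Its roots are $\lambda_\pm$, and case (I) says that $\pi(1)\le0$.

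In case (I), (3.1) gives $(u+l)b\ge2\sqrt{ac\,ul}$. Therefore $u/l\ge\lambda_+/\lambda_-$, with equality only if $(l,u)=(\lambda_-,\lambda_+)$.

In case (II), we may assume $c<b<a$, by inverting and exchanging $s$ and $y$. Then (3.1) gives

$$\frac ul\ge\frac{a-lb}{l(b-lc)}.$$

The derivative of the right side has the sign of $-\pi(l)$. This is negative on $(0,1]$, since $\pi$ decreases there and $\pi(1)>0$. Therefore $u/l\ge\rho$, with equality only if $(l,u)=(1,\rho)$.

The hybrid update is the identity on $\{s,y\}^\perp$. In case (II) it has one eigenvalue different from 1, namely $\rho$. In case (I) we have $ac>b^2$, and its restriction to $\mathrm{span}\{s,y\}$ has determinant $a/c$. By the Cayley–Hamilton theorem, this restriction has trace $(a+\rho c)/b=2a/b$, so its eigenvalues are $\lambda_\pm$. The lower bound is thus attained in both cases.

Any minimizer $B$ gives equality in (3.1), so $(B-uI)(B-lI)s=0$. If $ac>b^2$, then $\mathrm{span}\{s,y\}$ is an invariant plane with eigenvalues $l,u$, and all other eigenvalues equal 1. On that plane, $B$ is determined by $Bs=y$ and its determinant. If $ac=b^2$, then $s$ is an eigenvector for $u$, and again all other eigenvalues equal 1. This proves uniqueness. □

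## 4 Decrease of the Measure

We now show that the hybrid update approaches every s.p.d. matrix consistent with the new data. Note that $a+c-2b=(y-B_cs)^TH_c(y-B_cs)\ge0$.

**Theorem 4.1** *Let $B_+$ be the hybrid update. For every s.p.d. $G$ with $Gs=y$,*

$$d(B_+,G)\le d(B_c,G)-\log\frac{a+c}{2b}. \tag{4.1}$$

**Proof.** After a congruence and a common scaling of $s$ and $y$, we have $G=I$, $s=y=e_1$ and $b=1$. Write

$$B_c=\begin{bmatrix}c&u^T\\u&M\end{bmatrix},\qquad B_+=\begin{bmatrix}1&0\\0&M+\gamma uu^T\end{bmatrix},\qquad\gamma=\frac{\phi-1}c .$$

Taking Schur complements gives $p:=u^TM^{-1}u=c-1/a$ and $\rho=a(1+\gamma p)$.

Let the columns of $Z$ be orthonormal eigenvectors of $M+\gamma uu^T$ for its eigenvalues greater than 1. Put $M_Z=Z^TMZ$ and $x=u^TZM_Z^{-1}Z^Tu$, so that $0\le x\le p$. Then

$$d_+(I,B_+)=\log\det M_Z+\log(1+\gamma x).$$

Apply Proposition 2.1(1) to $B_c$ with these columns, first alone and then together with $e_1$. This gives

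$$d_+(I,B_c)\ge\log\det M_Z+\log\max\{1,c-x\}.$$

By (2.1),

$$d(B_c,I)-d(B_+,I)\ge\log\Phi(x),\qquad \Phi(x)=\rho\Big(\frac{\max\{1,c-x\}}{1+\gamma x}\Big)^2.$$

It remains to show that $\Phi\ge E:=(a+c)/2$ on $[0,p]$. The function $\Phi$ is monotone on each side of $c-1$, and this point is interior only if $a,c>1$. At the endpoints,

$$\Phi(0)=\rho\max\{1,c\}^2,\qquad\Phi(p)=\max\{1,a\}^2/\rho .$$

In case (I), both values are at least $ac\ge E$. If $a,c>1$, then

$$\Phi(c-1)=\frac{ac\,(ac-1)^2}{4(ac-E)^2}.$$

Write $ac=Ev^2$, where $1\le v\le\sqrt E$. The inequality $\Phi(c-1)\ge E$ is then equivalent to $E(v^3-2v^2+2)\ge v$. It follows from $E\ge v^2$ and the identity

$$v(v^3-2v^2+2)=1+(v-1)^3(v+1).$$

In case (II), only the endpoints matter. Their values are exchanged by $(a,c,\rho)\mapsto(c,a,1/\rho)$, so assume $c<1<a$. Since $ac\ge1$, we have $\Phi(0)=(a-1)/(1-c)\ge a\ge E$. Next,

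$$\Phi(p)-E=\frac{a^2(1-c)}{a-1}-\frac{a+c}2$$

is decreasing in $c$ and vanishes at $c=a/(2a-1)$. Case (II) says that $c$ is smaller than this value. □

The place of the switch in (1.4) matters. If $c$ increases to $b$ with $a>b$ fixed, the SR1 update remains s.p.d., but $\rho\to\infty$. So positive definiteness of an SR1 update does not by itself give (4.1).

## 5 Convergence of the Hybrid Method

In this section $f$ is $C^2$ on an open convex set containing the iterates, and its Hessian is s.p.d. The method uses (1.1) and (1.4), with any $x_0$ and any s.p.d. $B_0$. The letter $C$ denotes constants that depend only on $\eta_1,\eta_2$.

Let $F_k=\nabla^2f(x_k)$, and let $\delta_k=(g_k^TF_k^{-1}g_k)^{1/2}$ be the Newton decrement. Let $V_k$ be the infimum of $\log(\det U/\det L)$ over s.p.d. $L,U$ such that $L\preceq\nabla^2f\preceq U$ on the segment $[x_k,x_{k+1}]$. Define

$$W_k=d(B_0,F_0)+2\sum_{j<k}V_j .$$

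Let $J_k$ be the number of $j<k$ with $\alpha_j\ne1$.

**Theorem 5.1** *There is $\theta\in(0,1)$, depending only on $\eta_1,\eta_2$, such that for all $k\ge1$,*

$$\delta_k^2\le\delta_0^2\,e^{CW_k}\min\Big\{\theta^k,\ \Big(\frac{C(W_k+J_k)}k\Big)^k\Big\}.$$

**Proof.** Put $E_k=(a_k+c_k)/(2b_k)$ and $\Gamma_k=\log E_k\ge0$. The average Hessian $G_k$ on the segment satisfies $G_ks_k=y_k$. By Proposition 2.1(3), it is within distance $V_k$ of both $F_k$ and $F_{k+1}$. Theorem 4.1 and the triangle inequality give

$$d(B_k,F_k)+\sum_{j<k}\Gamma_j\le W_k. \tag{5.1}$$

Let $q_k=g_k^TH_kg_k$. Since $|\log(q_k/\delta_k^2)|\le d(B_k,F_k)$, it suffices to bound $q_k/q_0$.

Consider one iteration. Let $w=y-(b/c)B_cs$, so that $w^Ts=0$ and $w^TH_cw=a-b^2/c$. From $b=(1-r)c/\alpha$ we get

$$q_c=\frac{b^2}{(1-r)^2c},\qquad g_+=\frac{w-ry}{1-r},\qquad q_+=\frac{w^TH_+w+r^2b}{(1-r)^2}.$$

We have $H_+\preceq\max\{1,2c/b\}H_c\preceq4EH_c$. In case (I) this follows from $\lambda_-=b/(c(1+\tau))$. In case (II) it is clear if $c<b$, while for $c>b$ the case condition gives $1/\rho<2c/b-1$. Also $ac/b^2\le E^2$ and $b/c\le a/b$. Hence

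$$\frac{q_+}{q_c}\le r^2\,\frac cb+4E(E^2-1),\qquad\frac cb+\frac bc\le2E. \tag{5.2}$$

Next let $\mu$ be the minimum of $s^T\nabla^2f\,s$ on the segment. The first Wolfe condition gives $\mu\le2(1-\eta_1)|g_c^Ts|$. On the other hand, $(1-r)|g_c^Ts|=b\le e^V\mu$. Therefore

$$1-2(1-\eta_1)e^V\le r\le\eta_2 .$$

So $q_+/q_c\le12e^{3(\Gamma+V)}$ always. As $\Gamma+V\to0$, the resulting bound in (5.2) tends to $\max\{\eta_2,1-2\eta_1\}^2<1$. These two facts give, for a suitable $\theta<1$,

$$q_+/q_c\le\theta e^{C(\Gamma+V)}.$$

Multiplying these inequalities and using (5.1) proves the first bound.

If $\alpha=1$, then $r=1-b/c$, so $r^2c/b=c/b+b/c-2\le2(E-1)$. Thus

$$q_+/q_c\le C\Gamma e^{C\Gamma}. \tag{5.3}$$

Let $z_j=\Gamma_j$ for unit steps and $z_j=1$ otherwise. Then $q_k/q_0\le e^{CW_k}\prod_{j<k}(Cz_j)$ and $\sum_{j<k}z_j\le W_k+J_k$. The arithmetic-geometric mean inequality, used as in [18], proves the second bound. □

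To bound $J_k$ we use the following fact.

**Lemma 5.1** *There is $\epsilon>0$, depending only on $\eta_1,\eta_2$, with the following property. Suppose that $\Gamma_k\le\epsilon$, and that $s_k^T\nabla^2f(x_k+ts_k)s_k$ is defined and varies by a factor at most $e^\epsilon$ for $0\le t\le2/(1-\eta_2)$. Then the unit step satisfies (1.1).*

**Proof.** By (5.2), $b/c\to1$ as $\epsilon\to0$. The unit step $p=-H_kg_k$ corresponds to $t=b/((1-r)c)$, which is then in the stated range. Along this step,

$$p^T\nabla^2f\,p=(1+o(1))\,p^TB_kp=(1+o(1))\,q_k .$$

The initial slope is $-q_k$. So $f$ decreases by $(\frac12+o(1))q_k$, and the final slope is $o(1)q_k$. □

**Theorem 5.2** *Let $f\in C^2(\mathbb R^n)$ satisfy $\nabla^2f\succeq\mu I$ for some $\mu>0$, and let $x^*$ be its minimizer. Then:*

a) *$x_k\to x^*$, and $\limsup|x_k-x^*|^{1/k}\le\sqrt\theta$.*

b) *If unit steps are tried first, then $|x_k-x^*|^{1/k}\to0$.*

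c) *If, in addition, $\nabla^2f$ is Hölder continuous at $x^*$, then $B_k$ and $H_k$ are bounded, $\alpha_k=1$ for large $k$, and*

$$\sum_k\frac{|x_{k+1}-x^*|^2}{|x_k-x^*|^2}<\infty .$$

**Proof.** By (1.1),

$$\tfrac\mu2|s_k|^2\le|g_k^Ts_k|\le\big(f(x_k)-f(x_{k+1})\big)/\eta_1 ,$$

so $s_k\to0$. The Hessian is uniformly continuous near the compact initial level set. Hence $V_k\to0$ and $W_k=o(k)$. Since $\delta_k$ is comparable to $|x_k-x^*|$, Theorem 5.1 gives a).

Under the hypothesis of b), Lemma 5.1 shows that every sufficiently late nonunit step has $\Gamma_k>\epsilon$. By (5.1), $J_k=o(k)$, which gives b).

In c), Hölder continuity and a) give $\sum V_k<\infty$. By (5.1), $d(B_k,F_k)$ is bounded and $\sum\Gamma_k<\infty$. So all late steps are unit steps, and $q_k$ is comparable to $|x_k-x^*|^2$. Now apply (5.3). □

We call $f$ *self-concordant* if it is $C^3$ on an open convex domain, has an s.p.d. Hessian, tends to $+\infty$ at the boundary, and satisfies

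$$|D^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad\|h\|_x^2=h^T\nabla^2f(x)h .$$

We use the following facts from [19, Chapter 5], where $\delta$ is the Newton decrement at $x$.

- (S1) $|D^3f(x)[h,v,v]|\le2\|h\|_x\|v\|_x^2$.
- (S2) If $\|h\|_x=t<1$, then $x+h$ is in the domain, and $(1-t)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-t)^{-2}\nabla^2f(x)$.
- (S3) If $f$ is bounded below, it has a minimum $f^*$, and $\delta-\log(1+\delta)\le f(x)-f^*$. If $\delta\le\frac12$, then $f(x)-f^*\le\delta^2$.

**Theorem 5.3** *Let $f$ be self-concordant and bounded below. Put $\Delta=f(x_0)-f^*$ and $N=1+d(B_0,F_0)+n^2\Delta$. Then*

$$f(x_k)-f^*\le e^{CN}\theta^{k/2}\Delta. \tag{5.4}$$

*If unit steps are tried first, then for all $k\ge1$,*

$$f(x_k)-f^*\le(CN/k)^k\Delta. \tag{5.5}$$

**Proof.** Let $\varphi(t)=f(x_k+ts_k)$, $\Delta_k=\varphi(0)-\varphi(1)$ and $R_k=\int_0^1\sqrt{\varphi''}\,dt$. By (S1), the Hessians on the segment lie between $e^{-2R_k}F_k$ and $e^{2R_k}F_k$. Thus $V_k\le4nR_k$ and $\|s_k\|_{x_k}\le R_ke^{R_k}$.

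Let $t_*$ minimize $\varphi$ on $[0,1]$. By convexity and (1.1), $\varphi-\varphi(t_*)\le|\varphi'(0)|\le\Delta_k/\eta_1$ on $[0,1]$. Move away from $t_*$ in either direction, and use the arc length $R$, with $dR=\sqrt{\varphi''}\,|dt|$, as the parameter. The slope $\ell=d\varphi/dR=|\varphi'|/\sqrt{\varphi''}$ satisfies $d\ell/dR\ge1-\ell$, by self-concordance. Hence

$$\varphi-\varphi(t_*)\ge R-1+e^{-R}\ge\tfrac13\min\{R,R^2\}.$$

It follows that

$$R_k\le C(\sqrt{\Delta_k}+\Delta_k). \tag{5.6}$$

Since $\sum\Delta_j\le\Delta$, the Cauchy–Schwarz inequality gives $W_k\le C(N+\sqrt{kN})$. By (S3), $\delta_0^2\le C\Delta(1+\Delta)\le e^{CN}\Delta$. Theorem 5.1 now yields $\delta_k^2\le e^{CN}\theta^{k/2}\Delta$. Once $k$ exceeds a constant multiple of $N$, this is at most $\frac14$, and (S3) gives (5.4). For smaller $k$, (5.4) follows from $f(x_k)\le f(x_0)$ by enlarging $C$.

Next, $\sum_j\sqrt{\Delta_j}\le C\sqrt{N\Delta}$. To see this, use Cauchy–Schwarz for the first $CN$ terms and (5.4) for the rest. So $W_k\le CN$ for all $k$.

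By (5.6), (S2) and Lemma 5.1, every nonunit step has $\Gamma_k+\Delta_k\ge1/C$. Hence $J_k\le CN$. For $k\ge N$, Theorem 5.1 gives $\delta_k^2\le(CN/k)^k\Delta$. We pass to (5.5) as we did for (5.4). □

These bounds count iterations. They do not count the trial points of the line search.

## 6 Failure of the σ-Optimal Updates

We now take $f(x)=\frac12|x|^2$, so that $g=x$ and $y=s$. A step with slope ratio $r$ is $1-r$ times the exact minimizing step. It satisfies the strong Wolfe conditions whenever $|r|\le\min\{\eta_2,1-2\eta_1\}$.

**Theorem 6.1** *Let $0<\eta<1$, $m=\lceil5\log(72/\eta^2)\rceil$ and $n\ge m+2$. Fix either update (1.2) and use it at every iteration. There are $x_0$, an s.p.d. $B_0$, and positive stepsizes such that*

$$|r_k|\le\eta\ \text{ for all }k,\qquad\inf_k|x_k|>0 .$$

A linear change of variables turns this into an example with $B_0=I$ on a strictly convex quadratic. The theorem asserts the existence of bad admissible stepsizes; it does not say that a given line search code selects them.

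We construct the runs in reverse. After each iteration, $s=y$ is an eigenvector of $B_+$. When going backwards, we may choose which eigenvector it was. We use the inner product $u^THv$ to define $H$-norms and $H$-angles, and write $q=g^THg$. Upper signs refer to $\lambda_+$ and lower signs to $\lambda_-$.

**Lemma 6.1** *Let $B$ be s.p.d., and let $g=pu+\zeta w$, where $u,w$ are $H$-orthonormal and $\zeta>0$. For $0<\tau<1$, define the backward step along $u$ by*

$$B'=B\pm\frac{\tau}{1\mp\tau}(u\pm w)(u\pm w)^T,\qquad g'=\zeta\,(w+u/\tau). \tag{6.1}$$

1. *$B'$ lies between $B$ and $\frac{1\pm\tau}{1\mp\tau}B$ in the Loewner order.*
2. *$u^TH'u=1/(1\pm\tau)$ and $q'=(1\mp\tau)\zeta^2/\tau^2$. The $H'$-angle between $g'$ and $u$ has sine $\tau$.*
3. *Suppose that $Bu=\beta u$ and that $r=p\tau/\zeta$ satisfies $|r|<1$. Then the iteration from $(g',B')$ with slope ratio $r$ produces the point $g$ and a positive multiple of $B$. Also*
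$$|g|^2\le|g'|^2\le|g|^2+\beta\zeta^2/\tau^2 .$$

**Proof.** In coordinates where $B=I$ and $u,w$ are the first two unit vectors,

$$B'=\frac1{1\mp\tau}\begin{bmatrix}1&\tau\\ \tau&1\end{bmatrix}\oplus I .$$

This gives parts 1 and 2, and shows that $H'g'$ is a positive multiple of $Hu$.

Put $y=g-g'=-(1-r)(\zeta/\tau)u$ and $s=Hy$. For the current matrix $B'$, we find $a/b=1/(1\pm\tau)$ and $c/b=1/(1\mp\tau)$. So $\tau$ has the same meaning as in Section 1, and $\lambda_\pm=1$. Since $B-B'$ has rank one and $Bs=y$, the update is $B$.

If $Bu=\beta u$, then $y=\beta s$ is itself a positive multiple of $-H'g'$. Replacing $s$ by $y$ divides the update by $\beta$. The last inequalities follow from $u^Tw=0$ and $|u|^2=\beta$. □

Call a backward step *admissible* if it is along an eigenvector and has $|r|\le\eta$.

**Lemma 6.2** *Suppose that, for some $M$, there are arbitrarily long chains of admissible backward steps in which $|g|$ grows by a factor at most $M$ and the last matrix has condition number at most $M$. Then there is an infinite run with $|r_k|\le\eta$ and $\inf|x_k|>0$.*

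**Proof.** The updates (1.2) are unaffected by scaling $B_c$. Reversing the chains therefore gives arbitrarily long runs with $|x_0|=1$, $I\preceq B_0\preceq MI$ and $|x_k|\ge1/M$. Choose a subsequence along which $x_0$, $B_0$ and every $r_k$ converge.

An iteration is continuous in $(x,B,r)$ for $x\ne0$ and $|r|\le\eta$. This includes $\tau=0$, because $\lambda_-B_c\preceq B_+\preceq\lambda_+B_c$. The limit is the required run. □

We build the chains separately for the two signs. Extra dimensions can be added by setting the extra coordinates of $x_0$ to zero and taking $B_0$ block diagonal. Put

$$h=\eta^2/8,\qquad A=\log(9/h),$$

so that $m\ge5A$.

### 6.1 The update with $\lambda_-$

Let $n=m+1$. Let $\beta_0,\dots,\beta_m$ be the eigenvalues of $B$, with $\beta_0$ the largest, and let $e_0,\dots,e_m$ be orthonormal eigenvectors. The numbers

$$\xi_i=\frac{(g^Te_i)^2}{\beta_i\,q}$$

sum to 1. A step along $e_j$ means that $u=\sqrt{\beta_j}\,e_j$. For such a step, $r^2=\tau^2\xi_j/(1-\xi_j)$.

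Each step will lower $\beta_0$ and one other eigenvalue. The $m$ others take turns, so $\beta_0$ falls fastest on average.

**Lemma 6.3** *For each $\tau\in(0,1)$ there are $\epsilon(\tau)>0$ and $C$, depending only on $\tau$ and $m$, with the following property. Fix $j\ge1$ and let $X=\sum_{i\ne0,j}\xi_i$. Suppose that $\xi_j\le\frac12$, $X\le\epsilon(\tau)$, and $\beta_i\le\epsilon(\tau)\beta_0$ for all $i\ge1$. Suppose also that $(1-\tau)\beta_j$ differs by a factor at least 2 from every $\beta_i$ with $i\ne0,j$.*

*After the step along $e_j$, the eigenvalues can be labelled so that:*

1. *$(1+\tau)\beta_0'/\beta_0$ and $\beta_j'/((1-\tau)\beta_j)$ lie in $[0.9,1.1]$;*
2. *$|\beta_i'/\beta_i-1|\le\min\{0.01,C\sqrt X\}$ for $i\ne0,j$;*
3. *$\xi_j'\le3(1-\tau)$ and $X'\le CX\max_{i\ne0,j}\min\{1,\beta_i/\beta_j\}^2$.*

**Proof.** For a suitable sign of $e_0$, the vector $w$ is within $C\sqrt X$ of $\sqrt{\beta_0}\,e_0$ in the $H$-norm. Let $\tilde B$ be the matrix (6.1) with $w$ replaced by this vector. Then

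$$(1-C\sqrt X)\tilde B\preceq B'\preceq(1+C\sqrt X)\tilde B. \tag{6.2}$$

The matrix $\tilde B$ keeps the eigenpairs with $i\ne0,j$. On $\mathrm{span}\{e_0,e_j\}$ it equals

$$\frac1{1+\tau}\begin{bmatrix}\beta_0&\tau\sqrt{\beta_0\beta_j}\\ \tau\sqrt{\beta_0\beta_j}&\beta_j\end{bmatrix}.$$

As $\beta_j/\beta_0\to0$, the eigenvalues of this block are asymptotic to $\beta_0/(1+\tau)$ and $(1-\tau)\beta_j$. This proves parts 1 and 2.

Since $g'$ is a multiple of $B'e_j$ and $e_j^TB'e_j=\beta_j/(1+\tau)$,

$$\xi_i'=(1+\tau)\,\beta_i'\,(e_j^Te_i')^2/\beta_j. \tag{6.3}$$

Taking $i=j$ gives the bound on $\xi_j'$.

Let $i\ne0,j$, and let $(\mu,z)$ be either eigenpair of the block, with $|z|=1$. The separation hypotheses give $|\beta_i'-\mu|\ge\frac13\max\{\beta_i',\mu\}$. By (6.2),

$$|\beta_i'-\mu|\,|z^Te_i'|=|z^T(B'-\tilde B)e_i'|\le C\sqrt{X\mu\beta_i'} .$$

Hence $\sqrt{\beta_i'}\,|z^Te_i'|\le C\sqrt{X\mu}\,\min\{1,\beta_i/\beta_j\}$. Expand $e_j$ in the two vectors $z$, and use $\mu(z^Te_j)^2\le e_j^T\tilde Be_j\le\beta_j$. Substitution in (6.3) gives the bound on $X'$. □

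**Proof of Theorem 6.1 for $\lambda_-$.** Set

$$\tau_1=1-h,\quad\tau_2=1-h/8,\quad\epsilon_0=\min\{h,\epsilon(\tau_1),\epsilon(\tau_2)\},\quad\tau_3=1-\epsilon_0/6,$$

and $K=A+\log(7/\epsilon_0)$. Let $D$ be a large constant, chosen after these.

The chain consists of phases $\ell=0,1,\dots$. At the start of phase $\ell$ we require

$$\sum_{i\ge1}\xi_i\le\epsilon_0,\qquad|\log\beta_i+(\ell+i)D|\le K+m-i\quad(1\le i\le m). \tag{6.4}$$

We begin with $g=e_0$, $\beta_i=e^{-iD}$ for $i\ge1$, and $\beta_0$ arbitrarily large. The stopping rule below will keep the ratios $\beta_i/\beta_0$ small enough for Lemma 6.3.

*One phase.* Take steps along the eigenvector labelled 1 until $\log\beta_1\le-(\ell+m+1)D$. At each step, use whichever of $\tau_1,\tau_2$ meets the separation hypothesis. One of them does, since $h\beta_1$ and $h\beta_1/8$ differ by a factor 8, while $\beta_2,\dots,\beta_m$ are much further apart. Then take one step with $\tau_3$, and relabel $(2,\dots,m,1)$ as $(1,\dots,m)$.

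The following estimates hold by induction on the steps, when $D$ is large. Each step with $\tau_1$ or $\tau_2$ lowers $\log\beta_1$ by an amount in $[1,A]$. So there are between $(m-1)D/A$ and $(m+1)D$ such steps.

During the first $\lfloor D/(4A)\rfloor$ steps, $\beta_i/\beta_1\le e^{-D/2}$ for $i\ge2$. Each of these steps multiplies $X$ by at most $Ce^{-D}$, and each later step multiplies it by at most $C$. The gain in $\log X$ is of order $D^2$, while the later loss is $O(D)$. Therefore $X\le e^{-D/2}$ from the end of the first step to the end of the phase.

By Lemma 6.3(2), each $\log\beta_i$ with $i\ge2$ changes by less than 1 during the phase. The final value of $\log\beta_1$ is within $K$ of $-(\ell+m+1)D$. The last step leaves $\xi_1\le\epsilon_0/2$. Hence (6.4) is restored. Throughout the phase $\xi_1\le3h$, so $r^2\le3h/(1-3h)\le\eta^2$, and all steps are admissible.

*The whole chain.* Every step lowers $\log\beta_0$ by an amount in $[\frac12,1]$. Since $m-1\ge4A$, a phase lowers it by between $2D$ and $(m+2)D$. Let $Z_\ell=\log\beta_0+\ell D$, evaluated at the start of phase $\ell$. Then $Z_{\ell+1}\le Z_\ell-D$, and during the phase

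$$\beta_i/\beta_0\le e^{(m+2)D-Z_\ell}\qquad(i\ge1). \tag{6.5}$$

Stop as soon as $Z_\ell\le Z_*$. Here the constant $Z_*$ is so large that (6.5) meets the hypothesis of Lemma 6.3 in every phase performed. By (6.4), the final condition number is bounded independently of the initial $\beta_0$.

Finally, $\xi_0\ge\frac12$ at all times, so $\zeta^2\le q\le2|g|^2/\beta_0$. Each step therefore multiplies $|g|^2$ by at most $1+4\beta_1/\beta_0$. By (6.5), the sum of these ratios is bounded by a fixed geometric series. The chains become arbitrarily long as the initial $\beta_0$ grows, and Lemma 6.2 applies. □

### 6.2 The update with $\lambda_+$

Here backward steps increase $B$. We keep the largest eigenvalue bounded and raise all the others towards it.

**Proof of Theorem 6.1 for $\lambda_+$.** Let $n=m+2$, and label the eigenvalues

$$\beta_*\le\beta_1\le\dots\le\beta_m\le\beta_0 ,$$

with orthonormal eigenvectors $e_*,e_1,\dots,e_m,e_0$. We choose a large integer $N\ge2m$, then a small $\epsilon>0$, and then a small $P_*>0$. Constants $C$ depend only on $\eta$, and constants $C_N$ may also depend on $N$. Put

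$$\Lambda=h^{-N},\qquad P=\beta_1\cdots\beta_m,\qquad Q=P^{-1/N},\qquad Z=\beta_*/P^{1/m}.$$

We perform phases while $P\le P_*$. At the start of each phase we require

$$\beta_m\le\Lambda P^{1/m},\qquad\epsilon/\Lambda\le Z\le\Lambda\epsilon,\qquad q\le\frac{4Q}{h\Lambda}, \tag{6.6}$$

and at all times

$$1\le|g|\le2,\qquad1\le\beta_0\le\operatorname{trace}B\le3. \tag{6.7}$$

We begin with $g=e_0$, $\beta_0=1$, $Z=\epsilon$, and $\beta_1=\dots=\beta_m$ arbitrarily small. Note that (6.6) implies $\beta_*/\beta_1\le\Lambda^m\epsilon$. In describing a phase, we use $B$, its eigenpairs, and $Q$ for their values at its start.

*The opening step.* The vector $g$ is not parallel to $e_1$, since otherwise $q\ge1/\beta_1\ge Q$. Take a step along $u=\sqrt{\beta_1}\,e_1$, with the parameter $\tau_0$ for which $q'=(1-\tau_0)\zeta^2/\tau_0^2=Q$. Both $\tau_0^2$ and $r^2$ are at most $q/Q\le C/\Lambda$, so the step is admissible. It gives

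$$B\preceq B'\preceq(1+3\tau_0)B,\qquad g'=\sqrt{\frac Q{1-\tau_0}}\;(u+\tau_0w). \tag{6.8}$$

*The remaining steps.* If $Z\le\epsilon$, take $N$ steps with $\tau=1-h$. Otherwise take one step with $\tau=1-1/\Lambda$. Each is along the eigenvector for the current smallest eigenvalue. With either option, the product of the numbers $1-\tau$ is $1/\Lambda$.

We compare these steps with *model steps*, which have the same parameters but are all taken along the fixed vector $e_*$. Every matrix in the phase lies between $B$ and $C_NB$. So the unit eigenvector used in an actual step has squared $H$-norm at least $1/(C_N\beta_*)$. Its component orthogonal to $e_*$ has squared $H$-norm at most $1/\beta_1$. With a suitable sign, its $H$-angle to $e_*$ therefore tends to 0 with $\epsilon$.

In coordinates where $B=I$, and with $g$ divided by $\sqrt Q$, the model data range over a compact set on which (6.1) is continuous. The number of steps is at most $N$. Hence the actual and model matrices agree up to a factor $1+o(1)$ in the Loewner order, and the gradients agree up to $o(\sqrt Q)$ in the $H$-norm. These estimates are uniform over all phases as $\epsilon\to0$.

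The model can be solved exactly. Since $u^THe_*=0$, (6.8) shows that its first step has $r=O(\tau_0)$ and $\zeta^2=\zeta_1^2:=Q(1-O(\tau_0^2))$. By Lemma 6.1(2), its later steps have $|r|=\sqrt{1-\tau^2}\le\eta/2$. So the actual steps are admissible.

Each model step changes $g$ by a multiple of $e_*$, multiplies $\zeta^2$ by $1-\tau$, and divides $e_*^THe_*$ by $1+\tau$. On $e_*^\perp$, it adds $\tau gg^T/((1-\tau)\zeta^2)$ to the matrix. These terms telescope. Thus the final model matrix and

$$B'+(\Lambda-1)\,g'g'^T/\zeta_1^2 \tag{6.9}$$

have the same compression to $e_*^\perp$. The final model value of $q$ is $\zeta_1^2/(\Lambda\tau^2)$, so the actual value is at most $2Q/\Lambda$.

*The new eigenvalues.* We have $ww^T\preceq B$. Hence each of the matrices $uu^T$ and $(u+\tau_0w)(u+\tau_0w)^T$ is at most twice the other plus $2\tau_0^2B$. Since $\Lambda\tau_0^2\le C$, the matrix (6.9) is within a factor $C$ of $B+\Lambda uu^T$.

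By interlacing and a comparison of traces, the $n-1$ largest eigenvalues of the final matrix exceed those of its compression by at most $C_N\beta_*=o(\beta_1)$. Therefore the new $\beta_1,\dots,\beta_m$ agree, after sorting and up to a factor $C$, with

$$\Lambda\beta_1,\ \beta_2,\ \dots,\ \beta_m .$$

The largest eigenvalue of the final inverse differs from its $(e_*,e_*)$ entry by at most $n/\beta_1$, again by a comparison of traces. So $\beta_*$ is multiplied by $(2-h)^N(1+o(1))$ with the first option, and by a number in $[1,3]$ with the second.

*Restoring (6.6).* The number $P^{1/m}$ is multiplied by a factor between $\Lambda^{1/m}/C$ and $C\Lambda^{1/m}$. The new value of $\beta_m/P^{1/m}$ is thus at most $C\Lambda^{1-1/m}\le\Lambda$, for large $N$.

We have $\Lambda^{1/m}\le e^{N/5}$ and $(2-h)^N\ge e^{N/2}$. So the first option multiplies $Z$ by a number in $[1,\Lambda]$, and the second by a number in $[1/\Lambda,1]$. This keeps $Z$ in its range.

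For large $N$, the new $Q$ lies between $hQ/2$ and $2hQ$. Together with $q\le2Q/\Lambda$, this restores the last inequality in (6.6).

*Maintaining (6.7).* A step along an eigenvector with eigenvalue $\beta$ increases the trace by $\frac\tau{1-\tau}(\beta+|w|^2)$. It increases $|g|^2$ by at most $\beta\zeta^2/\tau^2$. Here

$$\beta\le C_NP^{1/m}\le C_NQ^{-2},\qquad\zeta^2/\tau^2\le C_NQ,\qquad\zeta|w|\le|g|,\qquad|w|^2\le3 .$$

In the opening step, $\tau_0\le\zeta/\sqrt Q$, so $\tau_0|w|^2\le CQ^{-1/2}$. In the other steps, $\zeta^2\ge Q/C_N$, so $|w|^2\le C_N/Q$.

A phase therefore increases both the trace and $|g|^2$ by at most $C_NQ^{-1/2}$. Since $Q$ decreases by a factor at least 4 in each phase, the total increase is at most $C_NP_*^{1/(2N)}$. This is less than 1 for small $P_*$, so (6.7) holds throughout.

When the chain stops, $P>P_*$. Then $\beta_*\ge\epsilon P_*^{1/m}/\Lambda$ and $\beta_0\le3$, so the final condition number is bounded. The chains become arbitrarily long as the initial $P$ tends to 0. Lemma 6.2 completes the proof. □

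On the same quadratic, $V_k=0$ for all $k$. Theorem 5.1 then gives $|x_k|^2\le e^{C\nu(B_0)}\theta^k|x_0|^2$ for every Wolfe run of the hybrid method. The sized updates attain the least possible value of $\kappa(H_cB_+)$ at every iteration, and the hybrid does not always do so. Of the three, however, only the hybrid is guaranteed to converge.
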